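# The Exact Cost of Indirect Elicitation in Environment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In environment design, an interested party makes limited changes to an agent's environment and learns the agent's preferences from its responses. Zhang, Chen and Parkes [2009] bounded the number of rounds this takes for an agent that solves a linear program. In this paper, we ask how much of the interested party's goal must be sacrificed while it learns. With $d$ unknown cost parameters, we show that the minimax regret over $T$ rounds is $d\log_2\log_2 T$, up to an additive term independent of $T$. The upper bound holds for convex admissible sets and concave goals, does not depend on the size of the linear program, and improves on the $O(d\log T)$ regret of cutting-plane methods. Given one change that already elicits the target, any accuracy can be reached while missing the target at most $d$ times. We also show that observation is essential: with two unknown costs, hiding two decision variables can raise the regret to $\Omega(\log T)$.

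## 1 Introduction

An interested party often has to learn about an agent while depending on that agent's decisions. A road authority wants a carrier to keep to a bypass, at the smallest subsidy that will keep it there. A utility wants a factory to hold to an off-peak schedule while it tunes a rebate. A slightly generous incentive wastes a little money. A slightly inadequate one loses the desired behavior altogether.

Zhang, Chen and Parkes [2009] model such problems with an agent that solves a linear program whose constraints are known and whose costs are not. Their elicitation method guesses the centroid of the remaining candidate cost vectors, and makes a change that would elicit the target if the guess were right. It converges in logarithmically many rounds, but it narrows down the costs by provoking the agent to miss the target. This raises a question that counting rounds does not answer: *how much undesired behavior does elicitation require?*

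In this paper, we answer this question with the exact leading constant. Suppose that the unknown costs range over a $d$-dimensional set.

1. One algorithm has regret at most $d\log_2\log_2T+C$ for all $T\ge 2$. The term $C$ depends on neither $T$ nor the number of variables, constraints or vertices of the linear program (Theorem 1).
2. Given one change that elicits the target, $d$ misses suffice to come within any $\kappa>0$ of the optimum. For fixed problem parameters, $(r+1)d$ misses suffice to do so in $O(\kappa^{-1/r}\log(1/\kappa))$ rounds (Theorem 2).
3. On one small linear program, every randomized algorithm has regret at least $d\log_2\log_2T-O(d\log 2d)$ (Theorem 3).
4. If some decision variables are hidden, the regret can be $\Omega(d\log T)$, already for $d=2$ (Theorem 4).

The algorithm moves in small steps from a change that has worked toward a better one that might work. It cannot tell which of exponentially many decisions the agent will switch to. We show that any switch gives an accurate measurement of the costs in a direction in which the current guess was wrong. A determinant argument then shows that every $d$ such measurements roughly double the number of correct digits in the goal value.

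### 1.1 Related work

Active indirect elicitation was introduced by Zhang and Parkes [2008]. Theorem 7 of Zhang, Chen and Parkes [2009], with both accuracy parameters of order $1/T$, gives regret that grows as $\log^2T$. Those authors list richer goals and partial observations as future work. Bhaskar *et al.* [2014] and Roth *et al.* [2016] induce target behavior by convex optimization with the agent as an oracle, and Scheid *et al.* [2024] learn incentives by binary search. The best bound we know from existing methods for the present model is $O(d\log T)$, from a single cutting-plane run (Lemma 2).

Searching from the safe side is the idea of Kleinberg and Leighton [2003], who proved that posting prices to one buyer has regret $\Theta(\log\log T)$. Doubly logarithmic bounds are known for other searches over one number, including linear contracts [Dütting *et al.*, 2023] and certain persuasion problems [Li and Lin, 2025; Pan *et al.*, 2026].

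The closest multidimensional result is the $O(d\log\log T+d\log d)$ bound for contextual pricing of Liu *et al.* [2021], which improves on Paes Leme and Schneider [2018]. There the seller is told which linear function of the parameters matters in each round, and chooses one price. Our interested party chooses a vector that must satisfy exponentially many constraints together, and learns which one mattered only after violating it. Feng *et al.* [2025] show that contextual linear contracts have polynomial regret with only three actions, while separate payments for each action allow doubly logarithmic regret.

Our determinant argument uses the exchange step for barycentric spanners [Awerbuch and Kleinberg, 2004], in the manner of an eluder dimension bound [Russo and Van Roy, 2013]. The nested functions and bit-by-bit analysis in Section 5 follow lower bounds for convex optimization [Nemirovski and Yudin, 1983; Braun *et al.*, 2017]. We encode a whole family of such functions in one known linear program, and charge the revealed bits to misses.

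## 2 Environment Design with Costly Rounds

Throughout, $\log$ is the base-2 logarithm and $\mathbf 1_j$ is the $j$-th unit vector.

### 2.1 Problem setup

The agent's feasible decisions form a known polytope $P\subset\mathbb R^J$ with more than one point. Its cost vector $c^*$, which includes any fixed external costs, is unknown. It lies in a known compact convex set $\mathcal I$ of affine dimension $d\ge1$ and $\ell_1$-diameter at most $R$. Under an environment change $\Delta$, the agent minimizes $(c^*+\Delta)\cdot x$ over $P$. As in Zhang, Chen and Parkes [2009], the agent is myopic and breaks ties by an unknown deterministic rule, so repeating a change repeats the decision.

The interested party has $K$ *targets* in $P$. Each target $x$ has a compact convex *admissible set* $A_x$ and a continuous concave *goal function* $\mathcal G_x:A_x\to[0,1]$. In each round, the interested party names a target $x$, makes a change $\Delta\in A_x$, and observes the agent's decision. The round is a *hit*, worth $\mathcal G_x(\Delta)$, if the decision is $x$. Otherwise it is a *miss*, worth 0. The linear programming model of Zhang, Chen and Parkes is the case of one target, a linear goal, and an admissible set given by coordinate bounds and a budget.

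We measure how firmly a cost vector $y$ favors $x$ by

$$\psi_x(y)=\sup_{x'\in P\setminus\{x\}}\frac{y\cdot(x-x')}{\|x-x'\|_\infty}.$$

This function is convex and 1-Lipschitz in the $\ell_1$ norm. The decision $x$ is optimal if and only if $\psi_x(y)\le0$, and it is uniquely optimal if $\psi_x(y)<0$. For $\eta>0$, we have $\psi_x(y)\le-\eta$ if and only if $x$ is optimal for all of the cost vectors $y\pm\eta\mathbf 1_j$. Up to scaling, these are the robustness constraints (6c) and (6d) of Zhang, Chen and Parkes.

**Definition 1.** A target $x$ is *$\epsilon$-inducible* if $\psi_x(c^*+\Delta)\le-\epsilon$ for some $\Delta\in A_x$.

We fix a known $\epsilon\in(0,R]$ and assume that some target is $\epsilon$-inducible.

### 2.2 Regret

**Definition 2.** Let $\mathrm{OPT}$ be the maximum of $\mathcal G_x(\Delta)$ over $\epsilon$-inducible targets $x$ and changes $\Delta\in A_x$ with $\psi_x(c^*+\Delta)\le0$. Let $x^*$ be a target that attains it. The *regret* after $T$ rounds is $T\cdot\mathrm{OPT}$ minus the total value of those rounds.

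Note that the change attaining $\mathrm{OPT}$ need not be robust. It can, however, be approximated by robust changes:

**Lemma 1.** *For every $g\in[0,1]$ there is a $\Delta^g\in A_{x^*}$ with $\psi_{x^*}(c^*+\Delta^g)\le-\epsilon g$ and $\mathcal G_{x^*}(\Delta^g)\ge\mathrm{OPT}-g$.*

*Proof.* Combine an optimal change, with weight $1-g$, and the change from Definition 1, with weight $g$. Both inequalities follow from the convexity of $\psi_{x^*}$ and the concavity of $\mathcal G_{x^*}$. □

## 3 Elicitation from the Safe Side

Let $W$ be the $d$-dimensional span of $\mathcal I-\mathcal I$, and let $\rho=d^{3/2}R/\epsilon$. When a round aimed at $x$ produces $x'\ne x$, we call $a=(x-x')/\|x-x'\|_\infty$ the *direction* of the miss.

### 3.1 The algorithm

We begin with a standard centroid method. It relies on the theorem of Grünbaum [1960] that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

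**Lemma 2 (warm start).** *For each target $x$ and $g\in(0,1]$, there is a procedure that uses $O(d\log(2R/(\epsilon g)))$ rounds and, if $x=x^*$, produces a hit of value at least $\mathrm{OPT}-g$.*

*Proof.* Work in the affine hull of $\mathcal I$. Put $\eta=\epsilon g/2$ and

$$V(c)=\max\{\mathcal G_x(\Delta):\Delta\in A_x,\ \psi_x(c+\Delta)\le-\eta\},$$

where $\max\emptyset=-\infty$. This function is concave. Start from the $\ell_1$-ball of radius $2R$ about any point of $\mathcal I$. At each step, let $\hat c$ be the centroid of the current body, and play a maximizer for $V(\hat c)$ if one exists.

After a miss with direction $a$, we have $a\cdot(c^*-\hat c)\ge\eta$, and we keep the halfspace $a\cdot(c-\hat c)\ge0$. Otherwise we keep a closed halfspace that has $\hat c$ on its boundary and contains the convex set $\{c:V(c)>V(\hat c)\}$.

Suppose $x=x^*$. By Lemma 1 and the Lipschitz property, $V\ge\mathrm{OPT}-g$ on the ball of radius $\eta$ about $c^*$. Both kinds of cut therefore preserve this ball until the desired hit occurs. The initial body has $(2R/\eta)^d$ times its volume, so Grünbaum's theorem bounds the number of steps. We stop after this many steps for every target. □

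After the warm start, each surviving target $x$ has an *anchor* $p_x$, a change that has elicited it. We also keep one set $\Theta\subseteq\mathcal I$ of candidate cost vectors, shared by all targets.

A *walk* with parameters $(g,n)$ begins by choosing any $\hat c\in\Theta$ and $q\in A_x$ such that

$$\psi_x(\hat c+q)\le-\epsilon g,\qquad \mathcal G_x(q)\ge\mathcal G_x(p_x)+g.\tag{1}$$

It then moves *halfway* to $q$, playing $\Delta_j=p_x+\frac{j}{2n}(q-p_x)$ for $j=1,\dots,n$. Write $\Delta_0=p_x$. If step $j$ is a miss with direction $a$, the walk ends and $\Theta$ is intersected with the slab

$$\{c:\ a\cdot(c+\Delta_{j-1})\le0\le a\cdot(c+\Delta_j)\}.\tag{2}$$

The slab contains $c^*$, because $x$ was optimal at $\Delta_{j-1}$ and the observed decision was optimal at $\Delta_j$. A walk with no miss is *complete*, and its endpoint becomes the anchor.

**Algorithm 1** Elicitation by Walks

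```
procedure ELICIT
    Θ ← I;  k0 ← ⌈8 log ρ⌉ + 32
    for each target x do
        run the warm start with g = 2^(-k0)
        p_x ← its best hit; discard x if there was no hit
    for level k = k0, k0+1, ... do
        g ← 2^(-k);  n ← ⌈2^k / k^2⌉;  v ← max_x G_x(p_x)
        replay an anchor of value v for n rounds
        for each x with G_x(p_x) ≥ v − 4g do IMPROVE(x, g, n)

procedure IMPROVE(x, g, n)
    repeat
        if no pair (ĉ, q) satisfies (1) then return
        choose such a pair and perform a walk
    until four walks have been complete
```

By concavity, every hit in a walk is worth at least as much as the anchor, and a complete walk raises the anchor's value by at least $g/2$. If (1) has no solution for $x^*$, then $(c^*,\Delta^g)$ is not a solution, so $\mathcal G_{x^*}(p_{x^*})>\mathrm{OPT}-2g$. Thus IMPROVE$(x^*,g,n)$ has the following property:

$$\mathcal G_{x^*}(p_{x^*})\ge\mathrm{OPT}-4g\ \text{ before the call}\quad\Longrightarrow\quad\mathcal G_{x^*}(p_{x^*})\ge\mathrm{OPT}-2g\ \text{ after it}.\tag{3}$$

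When $\mathcal I$ and $A_x$ are polytopes and the goal is linear, finding a pair in (1) is a linear program, by the dual description of inverse feasibility [Ahuja and Orlin, 2001]. Centroids are needed only in the warm start.

### 3.2 Bounding the regret

We first show that a miss measures the costs $n$ times more accurately than the error it exposes.

**Lemma 3.** *Suppose a walk with parameters $(g,n)$ and guess $\hat c$ ends in a miss with direction $a$. Then there is a $w\ge\epsilon g$ such that $a\cdot(c^*-\hat c)\ge w$, while $|a\cdot(c^*-c)|\le w/n$ for every $c$ in the slab (2).*

*Proof.* Let $\ell=a\cdot(q-p_x)$ and $w=\ell/2+\epsilon g$. The slab contains $c^*$, so $\ell\ge0$. It confines $a\cdot c$ to an interval of length $\ell/(2n)\le w/n$.

The miss occurs no more than halfway to $q$, so $a\cdot(c^*+q)\ge\ell/2$. By (1), $a\cdot(\hat c+q)\le-\epsilon g$. Subtracting gives $a\cdot(c^*-\hat c)\ge w$. □

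This is where knowledge of $P$ is used: condition (1) covers every competing decision, including those never observed. The next lemma limits how often such measurements can occur, whatever their directions.

**Lemma 4.** *Suppose the first $t\ge d$ misses in walks have parameters $(g_i,n_i)$, where $g_i\le1$ and $n_i/g_i$ is nondecreasing. Then*

$$\prod_{i=1}^{t-d}\frac{n_i}{d}\ \le\ \prod_{i=t-d+1}^{t}\frac{\rho}{g_i}.$$

*Proof.* Choose a basis $b_1,\dots,b_d$ of $W$ from $\mathcal I-\mathcal I$ with the largest absolute determinant. By Cramer's rule, every vector in $\mathcal I-\mathcal I$ has coordinates in $[-1,1]$ in this basis. Identify a linear functional $u$ on $W$ with the vector $(u(b_1),\dots,u(b_d))$.

Let $u_{1-d},\dots,u_0$ be the coordinate functionals. For the $i$-th miss, put $u_i(z)=n_i\,a_i\cdot z/w_i$ and $z_i=c^*-\hat c_i$. The guess $\hat c_i$ lies in $\mathcal I$ and in all earlier slabs. Lemma 3 therefore gives

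$$u_i(z_i)\ge n_i,\qquad |u_j(z_i)|\le1\quad\text{for all }j<i.$$

Let $D_i$ be the largest absolute determinant of $d$ of the vectors $u_j$ with $j\le i$, so $D_0=1$. Write $u_i=\sum_j\lambda_ju_j$ in a basis that attains $D_{i-1}$. Evaluating at $z_i$ shows that some $|\lambda_j|\ge n_i/d$. Exchanging that $u_j$ for $u_i$ gives $D_i\ge(n_i/d)D_{i-1}$.

For $i\ge1$, the Euclidean norm of $u_i$ is at most $\sqrt d\,Rn_i/(\epsilon g_i)$. These bounds are nondecreasing and at least 1. By Hadamard's inequality,

$$\prod_{i=1}^t\frac{n_i}{d}\le D_t\le\prod_{i=t-d+1}^t\frac{\sqrt d\,Rn_i}{\epsilon g_i}.$$

Dividing by the last $d$ factors on the left proves the lemma. □

Divide the misses that Algorithm 1 makes after the warm start into consecutive *blocks* of $d$. Let $m_s$ be the average level of the misses in the $s$-th full block.

**Lemma 5.** *For every full block, $m_s\ge2^s$.*

*Proof.* Let $\lambda=\log\rho\ge\log d$ and $h(m)=m-2\log m-\lambda$. For $m\ge16$, the function $h$ is convex, increasing, and at least $m/2-\lambda$. A miss at level $k$ has $\log(n/d)\ge h(k)$. Taking logarithms in Lemma 4 with $t=(s+1)d$, and applying Jensen's inequality within each block, gives

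$$m_{s+1}\ge S_s,\qquad\text{where } S_s=\sum_{j=1}^sh(m_j)-\lambda.$$

Every $m_j$ is at least $8\lambda+32$. Hence $S_s\ge2\lambda+16$ and $8\le h(S_s)\le S_s$. Moreover, $S_{s+1}=S_s+h(m_{s+1})\ge S_s+h(S_s)$, so

$$h(S_{s+1})\ge S_s+h(S_s)-2\log(2S_s)-\lambda=2h(S_s)-2.$$

Thus $h(S_s)-2\ge6\cdot2^{s-1}$, and $m_{s+1}\ge h(S_s)\ge2^{s+1}$. The bound on $m_1$ is immediate. □

We have the following theorem:

**Theorem 1.** *For every $T\ge2$, the regret of Algorithm 1 is at most*

$$d\log\log T+O\!\left(Kd\log\frac{2dR}{\epsilon}\right),$$

*where the implied constant is absolute.*

*Proof.* By Lemma 2, the warm starts take $O(Kd\log(2dR/\epsilon))$ rounds, and each round costs at most 1.

At the start of every level, either $v>\mathrm{OPT}$ or $\mathcal G_{x^*}(p_{x^*})\ge\mathrm{OPT}-4g$. This holds initially by Lemma 2. The first alternative persists because anchors only improve. If only the second holds, then IMPROVE is called on $x^*$, and (3) carries the claim to the next level.

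In both cases $v\ge\mathrm{OPT}-4g$, so every hit at level $k$ costs at most $8g$. The hits in one walk, or in one period of replay, together cost at most $8gn\le16/k^2$. A level has one replay and at most $4K$ complete walks. Summed over all levels, these cost $O(K)$.

A walk that ends in a miss at level $k$ costs at most $1+16/k^2$. By Lemma 5, every miss after block $s$ has level at least $2^s$. The terms $16/k^2$ therefore sum to $O(d)$.

It remains to count the misses. A miss at level $k$ follows a replay of at least $2^k/k^2\ge2^{k/2}$ rounds. Within $T$ rounds, it must therefore have $k\le2\log T$. By Lemma 5 there are at most $1+\log\log T$ full blocks, and so at most $d\log\log T+2d$ misses. □

The number of targets does not enter the leading term, because a miss at one target informs the search for all of them.

### 3.3 Trading rounds for misses

An interested party may already have a working incentive, and wish to optimize it with few disruptions.

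**Theorem 2.** *Suppose $K=1$ and an anchor is given. For every $\kappa\in(0,1/2]$ and integer $n>d$, one can elicit the target with goal value at least $\mathrm{OPT}-\kappa$ using*

$$F\le d+d\,\frac{\log(4\rho/\kappa)}{\log(n/d)}$$

*misses and at most $n(F+4\log(2/\kappa))$ rounds.*

*Proof.* Start with $\Theta=\mathcal I$ and call IMPROVE$(x^*,2^{-k},n)$ for $k=2,\dots,\lceil\log(2/\kappa)\rceil$. Every walk has $g\ge\kappa/4$. If $F\ge d$ misses have occurred, Lemma 4 gives $(n/d)^{F-d}\le(4\rho/\kappa)^d$, which is the stated bound. Each call has at most four complete walks, which bounds the rounds. The premise of (3) is trivial for $g=1/4$, so the value guarantee follows by induction. □

Taking $n>d(4\rho/\kappa)^d$ gives at most $d$ misses. Taking $n=\lceil d(4\rho/\kappa)^{1/r}\rceil$ gives at most $(r+1)d$.

## 4 A Matching Lower Bound

In this section we show that the coefficient $d$ in Theorem 1 is exact. Consider the agent with

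$$P=\Big\{(y,s,s_0):\ |y_i|\le s_i\le1\ \text{ for } 1\le i\le d,\quad s_0=\sum_{i=1}^d s_i\Big\}.$$

The cost of $y$ is an unknown $\theta\in[0,1]^d$, and the other costs are zero. The interested party subtracts $z\in[0,1]^d$ from the cost of $y$ and adds $r\in[0,1]$ to the cost of $s_0$. Its only target is the origin, and its goal is $1-r$.

Let ties be broken toward zero in each coordinate. For each $i$, the decision then reveals whether $\theta_i$ lies below, inside or above $[z_i-r,z_i+r]$. The round is a hit when every $\theta_i$ lies inside. Here $\mathrm{OPT}=1$ and $R=d$, and the change $z=\theta$, $r=1$ shows that we may take $\epsilon=1$.

**Theorem 3.** *Let $\theta$ be uniform on $[0,1]^d$. For every $T$, every randomized algorithm has expected regret at least*

$$d\log\left(1+\frac{\ln T}{16d}\right).$$

One miss can test all $d$ coordinates at once, so the theorem does not follow by adding one-dimensional bounds. The intuition is that a miss is very informative about a coordinate only when that coordinate was unlikely to cause it, and unlikely events seldom coincide.

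*Proof.* By averaging, we may assume that the algorithm is deterministic. Given the history, $\theta$ is uniform on a product of intervals, with lengths $w_1,\dots,w_d$. Define

$$B_i=8d+\ln(1/w_i),\qquad \Phi=\sum_i\log B_i.$$

We show that in each round, the expected increase of $\Phi$ is at most the expected regret.

Fix the history and the next change $(z,r)$. Let $p_i^-,p_i^0,p_i^+$ be the probabilities of the three outcomes in coordinate $i$. Put $p_i=1-p_i^0$ and $\xi_i=p_i+r/d$. Since $(1-p_i)w_i\le2r$, we have $\xi_i\ge w_i/(2d)$. By the AM–GM inequality and the bound $(1-r)(1-p_i)^d\le e^{-d\xi_i}\le1/(1+d\xi_i)$, the expected regret is

$$1-(1-r)\prod_i(1-p_i)\ \ge\ \frac1d\sum_i\Big(1-(1-r)(1-p_i)^d\Big)\ \ge\ \sum_i\frac{\xi_i}{1+d\xi_i}.$$

Each $w_i$ is multiplied by the probability of the outcome that occurs. Dropping the index $i$, it therefore suffices to prove

$$\gamma:=\sum_{o\in\{-,0,+\}}p^o\log\left(1+\frac{\ln(1/p^o)}{B}\right)\le\frac{\xi}{1+d\xi}.\tag{4}$$

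Let $\alpha=1/(2\ln2)$. We use two tangent bounds, $\log(1+u)\le2\alpha u$ and $\log(1+u)\le1-\alpha+\alpha u$.

If $d\xi\ge1/4$, the first bound and the maximum entropy of three outcomes give

$$\gamma\le\frac{\log3}{8d}\le\frac1{5d}\le\frac{\xi}{1+d\xi}.$$

Otherwise write $d\xi=e^{-v}$, where $v>\ln4$. Apply the first bound to outcome $0$ and the second to the other two. We have $p^0\ln(1/p^0)\le p$ and $\sum_{o=\pm}p^o\ln(1/p^o)\le p\ln(2/p)$. With $\mu=2+\ln(2d)$, this gives

$$\gamma\le p\left(1-\alpha+\alpha\,\frac{2+\ln(2/p)}{B}\right)\le\xi\left(1-\alpha+\alpha\,\frac{\mu+v}{B}\right),$$

since the middle expression increases with $p$, and $p\le\xi$. From $w\le2d\xi$ we get $B\ge8d-\ln2+v\ge2\mu+v$. Hence

$$1-\frac{\mu+v}{B}\ge\frac{\mu}{2\mu+v}\ge\frac1{2+v/2}.$$

For $v\ge\ln4$ we have $(2+v/2)e^{-v}\le(2+\ln2)/4<\alpha$. Therefore $\gamma\le\xi(1-e^{-v})=\xi(1-d\xi)$, which implies (4).

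Let $Q$ be the total expected regret, and let $\bar w$ be the largest interval length after round $T$. The function $w\mapsto\log(8d+\ln(1/w))$ is convex and decreasing on $(0,1]$. Summing over rounds and applying Jensen's inequality gives

$$Q\ge d\log\left(1+\frac{\ln(1/\mathbb E\bar w)}{8d}\right).$$

This proves the theorem if $\mathbb E\bar w\le T^{-1/2}$. Otherwise, note that the conditional expected regret of a round is at least $\max(r,p_i)\ge w_i/4$ for each $i$. The lengths never increase, so

$$Q\ge\frac{T\,\mathbb E\bar w}4>\frac{\sqrt T}{4}\ge\frac{\ln T}{16\ln2}\ge d\log\left(1+\frac{\ln T}{16d}\right).\qquad\square$$

Theorems 1 and 3 show that, for any fixed bounds on $K$ and on $R/\epsilon$ (the latter at least $d$), the minimax regret is $d\log\log T\pm O(1)$ as $T\to\infty$.

The same instance shows that Theorem 2 is nearly tight. Any change with $r=1$ is an anchor. A deterministic algorithm with at most $N$ rounds and $F$ misses has at most $(1+3^dN)^F$ transcripts. A change of value at least $1-\kappa$ elicits the target for a set of $\theta$ of volume at most $(2\kappa)^d$. Hence

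$$F\ge \frac{d\log(1/(2\kappa))}{\log(1+3^dN)}.$$

When $N$ is a fixed power of $1/\kappa$ and $\kappa\to0$, this matches Theorem 2 up to an additive $d+o(1)$.

## 5 Partial Observations

So far the interested party has seen the whole decision. For logarithmic convergence, it is enough to see the variables whose costs it can change, since these give a separating hyperplane in the space of changes. We show that this is not enough for Theorem 1.

**Theorem 4.** *For every $m\ge1$ and $T\ge m^2$, there is a problem with a known polytope, one target, a linear goal, a box of admissible changes, $d=R=2m$ and $\epsilon=1/4$, with the following property. If a certain $m+1$ variables are hidden, none of whose costs can be changed, then every randomized algorithm has worst-case expected regret at least*

$$\frac m4\left\lfloor\frac{\log_{30}T}{4}\right\rfloor.$$

*Proof.* Let $M=\lfloor\frac14\log_{30}T\rfloor$. We may assume $M\ge1$.

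*Construction.* For a binary string $s$ of length at most $M$, let $C_s=[l_s,u_s]$ be its Cantor interval. That is, $C_\emptyset=[0,1]$, and $C_{s0}$ and $C_{s1}$ are the outer thirds of $C_s$. Call strings of length $M$ *leaves*. For $i\le m$ and nonempty $s$, the two *pieces* of $(i,s)$ are the functions

$$10^{-|s|}(z_i-u_s)\quad\text{and}\quad10^{-|s|}(l_s-z_i).$$

The maximum of these two and zero is $10^{-|s|}\operatorname{dist}(z_i,C_s)$.

Draw independent uniform leaves $s^1,\dots,s^m$, and set $\sigma_i=l_{s^i}$. There are $3m+2$ variables, with total costs

$$(r;\ z_1,\dots,z_m;\ \sigma_1^2,\dots,\sigma_m^2;\ \sigma_1,\dots,\sigma_m;\ 1).$$

The change is $(r,z)\in[0,1]^{m+1}$, and the goal is $1-r$. The set $\mathcal I$ lets the $2m$ unknown costs range over $[0,1]^{2m}$. The last $m+1$ variables are hidden.

For each $i$, each leaf $s'$, and each piece $\varphi(z)=\beta z_i+\beta_0$ of $(i,s)$ with $s$ a prefix of $s'$, form the point

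$$(1;\ -\beta\mathbf 1_i;\ \mathbf 1_i;\ -2l_{s'}\mathbf 1_i;\ l_{s'}^2-\beta_0).$$

Its cost is $r-\varphi(z)+(\sigma_i-l_{s'})^2$. Let $P$ be the convex hull of these points and the origin, which is the target. Each of these points has $\ell_\infty$-norm at most 2, and costs at least $9/10$ when $r=1$. The target is therefore $1/4$-inducible.

*The agent's response.* We claim that a point with $s'\ne s^i$ is never optimal. Let $t$ be the longest common prefix of $s'$ and $s^i$, and let $j=|t|$. Then $(\sigma_i-l_{s'})^2\ge9^{-j-1}$. If $\varphi$ belongs to a prefix of $t$, the same piece with the leaf $s^i$ is strictly cheaper. Otherwise

$$\varphi(z)\le10^{-j-1}\big(\operatorname{dist}(z_i,C_t)+3^{-j}\big)<10^{-j}\operatorname{dist}(z_i,C_t)+9^{-j-1}.$$

The point then costs more than $r-10^{-j}\operatorname{dist}(z_i,C_t)$. It is beaten by the origin if $z_i\in C_t$, and by a piece of $(i,t)$ with leaf $s^i$ otherwise. This proves the claim.

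In effect, the agent chooses among the origin, at cost 0, and the pieces of prefixes of the $s^i$, at cost $r-\varphi(z)$. Let it break ties by a fixed order on all pieces, with the origin first. The visible variables depend only on the chosen piece. The change $z=\sigma$, $r=0$ shows that $\mathrm{OPT}=1$.

*Revealing the leaves.* Fix a deterministic algorithm. We maintain revealed prefixes $t^i$ of the $s^i$, initially empty. Call a piece of $(i,s)$ *live* if $s$ is a prefix or an extension of $t^i$. Once a round's change is chosen, consider the agent's most preferred option among the origin and the live pieces, with pieces priced at $r-\varphi(z)$. If it is the origin or a piece of a revealed prefix, it is the agent's actual choice, and the round ends.

Otherwise it belongs to a proper extension of some $t^i$. We claim that this extension is a child $t^ib$, where $b\in\{0,1\}$. Let $j=|t^i|$, and let $\delta$ be the distance from $z_i$ to the farther child interval. Then $\delta\ge3^{-j-1}/2$, and that child has a piece of value

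$$10^{-j-1}\delta\ge30^{-M}/2.\tag{5}$$

Every deeper piece has value at most $10^{-j-2}(\delta+3^{-j-1})\le3\cdot10^{-j-2}\delta$, which is strictly smaller. This proves the claim.

We now reveal the next bit of $s^i$ and repeat within the same round. The algorithm's observations are determined by the revealed bits, so the new bit is uniform. With probability $1/2$ it equals $b$, and the round then ends in a miss. If $N$ bits are revealed over all $T$ rounds, the expected number of misses is therefore at least $\mathbb E[N]/2$.

If $\Pr[N=mM]\ge1/2$, the expected regret is at least $mM/4$. Otherwise, with probability at least $1/2$ some leaf is never fully revealed. On this event, (5) shows that every hit has $r\ge30^{-M}/2$. The expected regret is then at least

$$T\cdot30^{-M}/4\ge T^{3/4}/4\ge mT^{1/4}/4\ge mM/4.\qquad\square$$

With all variables visible, Theorem 1 gives regret $2m\log\log T+O(m\log2m)$ on the same problem. For $m=1$, hiding two variables thus changes the regret exponentially. Unlike the polytope of Section 4, this one grows with $T$.

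## 6 Conclusion

We determined the cost of indirect elicitation for an agent that solves a linear program. Each unknown cost parameter contributes $\log_2\log_2T$ to the minimax regret, regardless of the size of the program, provided that decisions are fully observed. We did not determine the best dependence of the additive term on $K$, $d$ and $R/\epsilon$. It would also be useful to characterize the partial observations that preserve doubly logarithmic regret, and to study budgets that must hold at the agent's actual decision when it misses the target.
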